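# Skeptical multi-label inferences under the Hamming loss: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the skeptical prediction of $m$ binary labels when uncertainty is a set of probabilities and errors are measured by the Hamming loss. Carranza Alarcón and Destercke showed that $3^m-1$ lower expectations determine all maximal predictions. They also showed that, for binary relevance models, the maximal and E-admissible predictions form the same partial vector. We prove both results in a few lines from the fact that the expected loss is affine in the prediction. The same viewpoint shows that $2^m$ lower expectations suffice if each comes with a minimising distribution, and that this number is optimal within a factor of two.

**Keywords:** multi-label classification, imprecise probabilities, maximality, E-admissibility, Hamming loss

## 1. Introduction

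A multi-label classifier answers $m$ yes/no questions about each instance, so it chooses among $2^m$ predictions. When the data do not single out one distribution, a cautious classifier may keep a set of distributions and report every prediction that this set does not rule out [10]. Comparing all ordered pairs of predictions then takes $2^m(2^m-1)$ optimisations over the set.

For the Hamming loss, Destercke [6] gave an outer approximation of the answer based on marginal bounds. Carranza Alarcón and Destercke [3, 4] then solved the problem exactly. Their main result is a procedure that makes $3^m-1$ optimisations and works for any set of distributions [4, Propositions 1–3]. They also proved that the outer approximation is exact for binary relevance models [4, Propositions 4–5].

Our goal is to prove all five propositions more simply. The simplest proofs we know of are those in [4]. They use a recursive marginalisation over the labels, a binomial count over three nested loops, and an inductive characterisation of partial vectors. We need none of these steps. Our contributions are:

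1. a proof of the general result by subtracting one prediction from another;
2. a proof of the binary relevance result by a cycle of three inclusions;
3. as a by-product, nearly matching bounds on the number of optimisations needed when minimisers are available.

The statements in the first two items are due to [3, 4], as is the idea of sharing one test among all pairs that disagree in the same way. The label-wise decomposition of the Hamming loss is classical [5]. Treating differences of feasible points as improving moves is standard in integer programming [8].

Section 2 fixes the notation, and Section 3 states the two main results. Section 4 contains the by-product, on which the main results do not depend. All proofs are in Appendix A, and none relies on a cited result.

## 2. Preliminaries

### 2.1. Multi-label setting

Let $\mathcal Y=\{0,1\}^m\subset\mathbb R^m$, and let $(Y_1,\dots,Y_m)$ be the random vector of true labels. We write $y_I$ for the restriction of $y$ to $I\subseteq\{1,\dots,m\}$, and $\bar a$ for the complement of an assignment $a\in\{0,1\}^I$. The Hamming loss and its partial version are

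$$\ell_H(y,z)=\sum_{i=1}^m \mathbf 1[y_i\ne z_i],\qquad \ell_H^*(a,z)=\sum_{i\in I}\mathbf 1[a_i\ne z_i].$$

A *partial vector* is a word in $\{0,1,*\}^m$. We identify it with the set of vectors obtained by filling in its stars.

### 2.2. Skeptic decision rules

Let $\mathcal P$ be a non-empty set of distributions on $\mathcal Y$, with lower expectation $\underline{\mathbb E}[f]=\inf_{P\in\mathcal P}\mathbb E_P[f]$. Outside Section 4, it need not be closed or convex.

**Definition 1.** A vector $y$ is *E-admissible* if it minimises $\mathbb E_P[\ell_H(y,\cdot)]$ over $\mathcal Y$, possibly with ties, for some $P\in\mathcal P$. These vectors form the set $\hat{\mathbb Y}^E$.

**Definition 2.** A vector $y'$ *dominates* $y$, written $y'\succ y$, if
$$\underline{\mathbb E}[\ell_H(y,\cdot)-\ell_H(y',\cdot)]>0.$$
The undominated vectors are called *maximal* and form the set $\hat{\mathbb Y}^M$.

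## 3. Skeptic inference through differences of predictions

To each distribution $P$ we attach the vector $\mu_P\in[-1,1]^m$ with coordinates $\mu_{P,i}=2P(Y_i=1)-1$.

**Lemma 1.** *For all $y,y'\in\mathcal Y$ and every distribution $P$,*
$$\mathbb E_P[\ell_H(y,\cdot)-\ell_H(y',\cdot)]=\langle y'-y,\mu_P\rangle. \tag{1}$$

### 3.1. General case

The procedure of [4] is as follows.

> **Algorithm 1.** Start with $S=\mathcal Y$. For each non-empty $I$ and each $a\in\{0,1\}^I$, test whether
> $$\inf_{P\in\mathcal P}\sum_{i\in I}P(Y_i=a_i)>\frac{|I|}{2}. \tag{2}$$
> If so, delete from $S$ every $y$ with $y_I=\bar a$. Return $S$.

**Theorem 1** ([4, Propositions 1–3]). *Let $\mathcal P$ be any non-empty set of distributions.*

1. *If $y'$ and $y$ differ exactly on $I$, and $a=y'_I$, then $y'\succ y$ if and only if (2) holds.*
2. *The left side of (2) equals $\underline{\mathbb E}[\ell_H^*(\bar a,\cdot)]$.*
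3. *Algorithm 1 returns $\hat{\mathbb Y}^M$ after $3^m-1$ tests.*

The reason is that (1) depends on the two predictions only through their difference, which lies in $D=\{-1,0,1\}^m$. We call the elements of $D$ *moves*, and set

$$h(d)=\inf_{P\in\mathcal P}\langle d,\mu_P\rangle,\qquad F(d)=\{y\in\mathcal Y: y+d\in\mathcal Y\}.$$

Thus $h(d)$ is the guaranteed gain of the move $d$, and $F(d)$ is the set of vectors from which it can be made. This set is the partial vector with $0$ where $d_i=1$, with $1$ where $d_i=-1$, and with $*$ where $d_i=0$.

**Example 1.** Let $m=2$, and let $\mathcal P$ be the segment between distributions $P$ and $Q$ with $\mu_P=(0.6,-0.2)$ and $\mu_Q=(-0.2,0.6)$. Of the eight non-zero moves, only $(1,1)$ has a positive guaranteed gain. It can be made only from $00$, so $\hat{\mathbb Y}^M=\{01,10,11\}$.

**Remark 1.** The complexity $\mathcal O(3^m)$ in [4] counts tests. The deletions also fit in $\mathcal O(3^m)$ table operations, by a pass in the style of Yates [12]. When a test succeeds, just mark the partial vector to be deleted. Then, for $k=1,\dots,m$, mark each word of $\{0,1\}^k\times\{0,1,*\}^{m-k}$ that becomes a marked word when its $k$th letter is starred.

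Marks pass only to subsets, and each element of a marked partial vector is reached by filling in its stars from left to right. So the marked star-free words are exactly the vectors to delete. The pass makes $\sum_{k=1}^m2^k3^{m-k}<2\cdot3^m$ look-ups.

### 3.2. Binary relevance

Let $\underline p_i$ and $\overline p_i$ be the infimum and supremum of $P(Y_i=1)$ over $\mathcal P$. The approximation of [6] is the partial vector $\hat{\mathfrak y}$ given by

$$\hat{\mathfrak y}_i=\begin{cases}1&\text{if }\underline p_i>1/2,\\ 0&\text{if }\overline p_i<1/2,\\ *&\text{otherwise.}\end{cases}$$

The binary relevance model $\mathcal P_{BR}$ consists of all product distributions whose marginals lie in given intervals $[\underline p_i,\overline p_i]$.

**Theorem 2** ([4, Propositions 4–5]). *If $\mathcal P=\mathcal P_{BR}$, then $\hat{\mathbb Y}^E=\hat{\mathbb Y}^M=\hat{\mathfrak y}$. In particular, both decision rules return a partial vector.*

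We prove that $\hat{\mathbb Y}^E\subseteq\hat{\mathbb Y}^M\subseteq\hat{\mathfrak y}\subseteq\hat{\mathbb Y}^E$. The first two inclusions hold for every $\mathcal P$ and are known [10, 6], but we include their proofs. Since $\hat{\mathfrak y}$ is a partial vector by construction, no criterion for recognising partial vectors is needed.

**Remark 2.** The proof uses only that every corner of $\prod_i[\underline p_i,\overline p_i]$ is the vector of marginals of some member of $\mathcal P$. It therefore also covers the convex hull of $\mathcal P_{BR}$, and the set of all joint distributions with marginals in these intervals.

## 4. Skeptic inference with fewer lower expectations

Suppose now that $\mathcal P$ is closed and convex. A *call* takes a function $f:\mathcal Y\to\mathbb R$ and returns some $P\in\mathcal P$ that attains $\underline{\mathbb E}[f]$, as a linear programming solver does for a polytope. The choice $f(z)=\sum_i d_i(2z_i-1)$ gives a minimiser of $\langle d,\mu_P\rangle$.

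Nakharutai, Troffaes and Caiado [9] use one member of $\mathcal P$ to avoid half of the pairwise comparisons in a general decision problem. We keep every minimiser found. The *support* of a move is the set of indices at which it is non-zero.

> **Algorithm 2.** Start with $S=\mathcal Y$ and $W=\emptyset$. Go through all $d\in D$ by non-decreasing support size, beginning with $d=0$.
>
> - If $F(d)\cap S=\emptyset$, or if $\langle d,\mu\rangle\le0$ for some $\mu\in W$, skip $d$.
> - Otherwise, make a call to minimise $\langle d,\mu_P\rangle$, and add the resulting $\mu_P$ to $W$. If the minimum is positive, delete $F(d)$ from $S$.
>
> Return $S$.

**Proposition 3.** *Algorithm 2 returns $\hat{\mathbb Y}^M$ after at most $2^m$ calls.*

The key point is that two moves with the same support have a move as their midpoint. This is the parity argument associated with the Doignon–Bell–Scarf theorem [7, 2, 11]. The bound concerns calls only, since the algorithm still inspects all $3^m$ moves.

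**Example 2.** In Example 1, suppose that the call for $d=0$ returns $P$. The call for $(1,0)$ then returns $Q$. The only other move that is not skipped is $(1,1)$, so three calls replace eight tests.

In [4, Remark 3], the authors suspect that exact inference of polynomial complexity is impossible for generic sets. The next result confirms this when the set is accessible only through calls. Its proof adapts the usual adversary argument of convex integer optimisation (see [1]).

**Proposition 4.** *Let $m\ge2$. Suppose that a deterministic algorithm, using only calls, decides for every closed convex $\mathcal P$ whether $(0,\dots,0)$ is maximal. Then it makes at least $2^{m-1}$ calls in the worst case.*

## 5. Conclusion and discussion

Both exact inference results of [4] follow directly from Equation (1). The table shows what replaces each step of the original proofs.

| Step in [4] | Replacement |
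|---|---|
| Expansion over all outcomes and recursive marginalisation (Lemma 1) | An identity on two bits |
| Analysis of three nested loops and a binomial sum (Proposition 3) | There are $3^m-1$ non-zero moves |
| Inductive characterisation of partial vectors (Lemma 2) | Not needed |
| Splicing the marginals of two distributions (Proposition 4) | Choosing one corner |
| Dominance on a set of labels through the general criterion (Proposition 5) | Flipping one label |

When minimisers are available, the optimal worst-case number of calls for finding $\hat{\mathbb Y}^M$ deterministically lies between $2^{m-1}$ and $2^m$. We leave open its exact value, and whether $\mathcal O(2^m)$ lower expectations suffice when only their values are returned.

## Appendix A. Proofs of the results

### A.1. Main results

**Proof of Lemma 1.** For two bits, $\mathbf 1[y_i\ne z_i]=z_i-y_i(2z_i-1)$. Hence
$$\ell_H(y,z)-\ell_H(y',z)=\sum_i(y_i'-y_i)(2z_i-1).$$
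Take the expectation over $z$. ∎

**Proof of Theorem 1.** By (1), $y'\succ y$ if and only if $h(y'-y)>0$. Therefore
$$\hat{\mathbb Y}^M=\mathcal Y\setminus\bigcup_{d\in D\setminus\{0\},\ h(d)>0}F(d). \tag{3}$$

It remains to match the notation. The $3^m-1$ non-zero moves correspond bijectively to the pairs $(I,a)$ of Algorithm 1, through $d_i=2a_i-1$ on $I$ and $d_i=0$ elsewhere. Under this correspondence, $F(d)=\{y:y_I=\bar a\}$ and
$$\langle d,\mu_P\rangle=\sum_{i\in I}\bigl(2P(Y_i=a_i)-1\bigr).$$
So (2) says exactly that $h(d)>0$. This proves claim 1, where $d=y'-y$. It also shows that Algorithm 1 computes (3) with one test per non-zero move, which is claim 3. Claim 2 holds because $\ell_H^*(\bar a,z)=\sum_{i\in I}\mathbf 1[z_i=a_i]$. ∎

**Proof of Theorem 2.**

*$\hat{\mathbb Y}^E\subseteq\hat{\mathbb Y}^M$.* A dominated vector is strictly beaten under every $P\in\mathcal P$, so it is optimal under none.

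*$\hat{\mathbb Y}^M\subseteq\hat{\mathfrak y}$.* If $y\notin\hat{\mathfrak y}$, then for some $i$ either $y_i=0$ and $\underline p_i>1/2$, or $y_i=1$ and $\overline p_i<1/2$. By (1), flipping this label has guaranteed gain $2\underline p_i-1>0$ or $1-2\overline p_i>0$, respectively. So $y$ is dominated.

*$\hat{\mathfrak y}\subseteq\hat{\mathbb Y}^E$.* Given $y\in\hat{\mathfrak y}$, choose $P\in\mathcal P$ with marginal $\overline p_i\ge1/2$ where $y_i=1$, and marginal $\underline p_i\le1/2$ where $y_i=0$. For any $y'\in\mathcal Y$, every term $(y_i'-y_i)\mu_{P,i}$ in (1) is then non-positive. So $y$ is optimal under $P$. ∎

### A.2. Complementary results

**Proof of Proposition 3.** Call a move *settled* when it satisfies the skipping condition. Each move is settled by the end of its turn. It then stays settled, because $S$ only shrinks and $W$ only grows.

A set $F(d)$ is deleted only if $h(d)>0$. Conversely, a move with $h(d)>0$ can be settled only through $F(d)\cap S=\emptyset$. By (3), the output is $\hat{\mathbb Y}^M$.

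Now let $d\ne d'$ have the same support, and put $c=(d+d')/2$. This move keeps the coordinates on which $d$ and $d'$ agree and is zero elsewhere. So $F(c)\supseteq F(d)\cup F(d')$. Its support is strictly smaller, so it is settled before the turn of either $d$ or $d'$. At that point there are two cases.

- If $F(c)\cap S=\emptyset$, then both $d$ and $d'$ are settled.
- If $\langle c,\mu\rangle\le0$ for some $\mu\in W$, then $\langle d,\mu\rangle+\langle d',\mu\rangle\le0$, so at least one of them is settled.

Thus $d$ and $d'$ cannot both cause a call, and each of the $2^m$ supports causes at most one. ∎

**Proof of Proposition 4.** For $v\in\{0,1\}^{m-1}$, let $P_v$ be the product distribution with
$$\mu_{P_v}=\frac1m\Bigl(1-2v_1,\ \dots,\ 1-2v_{m-1},\ \sum_i v_i\Bigr).$$
Let $\mathcal P$ be the convex hull of these $2^{m-1}$ distinct distributions. For $u\in\{0,1\}^{m-1}$, the identity on two bits gives
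$$\langle(u,0),\mu_{P_v}\rangle\le\langle(u,1),\mu_{P_v}\rangle=\frac{|\{i:u_i\ne v_i\}|}{m}.$$
Taking $v=u$ shows that neither $(u,0)$ nor $(u,1)$ dominates the zero vector, which is therefore maximal. The equality also shows that $\langle(u,1),\mu_P\rangle>0$ for every $P\in\mathcal P$ other than $P_u$.

Suppose that the algorithm makes fewer than $2^{m-1}$ calls on $\mathcal P$. Then some $P_u$ is never returned. Let $\mathcal P'$ be the convex hull of the returned distributions and of all $P_v$ with $v\ne u$. Every answer remains valid for $\mathcal P'$, since it lies in $\mathcal P'$ and minimises over the larger set $\mathcal P$. Given these answers, the algorithm also declares the zero vector maximal for $\mathcal P'$.

However, $\langle(u,1),\mu_P\rangle$ is positive at each of the finitely many generators of $\mathcal P'$. So $(u,1)$ dominates the zero vector under $\mathcal P'$, a contradiction. ∎
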